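# Multinomial Logit Bandit with Nearly Optimal Item Switching Cost under Totally Unimodular Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often items must enter or leave the display in a multinomial logit bandit with general assortment constraints. For every totally unimodular constraint system on $N$ items, we achieve almost optimal minimax regret over a horizon $T$ with $O(N^{3/2}\log N\log\log T)$ item switches. We also show that $\Omega(N^{3/2}\log\log T)$ switches can be necessary. The dependence on $N$ therefore lies strictly between that of a capacity constraint, which is linear, and that of arbitrary constraints, which is quadratic. The main step is a geometric theorem: every point of a totally unimodular polytope in $[0,1]^N$ is a weighted average of a sequence of vertices of total Hamming length $O(N^{3/2}\log N)$.

## 1. Introduction

In the MNL-bandit problem, a seller has $N$ items. Item $i$ has a known reward $r_i\in[0,1]$ and an unknown preference $v_i\in[0,1]$. At each of $T$ time steps the seller offers an assortment $S_t$ from a known family $\mathcal S\subseteq 2^{[N]}$. The customer buys $i\in S_t$ with probability $v_i/(1+\sum_{j\in S_t}v_j)$, and otherwise buys nothing.

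We identify sets with their incidence vectors, and write
$$R(x,v)=\frac{\sum_i r_iv_ix_i}{1+v\cdot x},\qquad \theta^\star=R(S^\star,v)=\max_{S\in\mathcal S}R(S,v).$$
The regret and the *item switching cost* are
$$\mathrm{Reg}_T=\sum_{t\le T}\big(\theta^\star-R(S_t,v)\big),\qquad \Psi_T=\sum_{t<T}|S_t\oplus S_{t+1}|.$$
Throughout, $T\ge4$ is known, $K$ is the largest size of a feasible assortment, and $\log$ has base 2.

Agrawal et al. (2019) formulated the problem for *totally unimodular* (TU) families $\mathcal S=\{x\in\{0,1\}^N:Hx\le b\}$, where $H$ is totally unimodular and $b$ is integral. Such families model display positions, price ladders and precedence between products (Davis et al., 2013). For example, a store that limits both each brand and each category must offer a degree-constrained subgraph of a bipartite graph.

Dong et al. (2020) introduced the item switching cost. For the capacity constraint $|S|\le K$, they obtained almost optimal regret with $O(N\log T)$ item switches. They observed that counting items is then only logarithmically more expensive than counting assortment changes. They asked whether $O(N\log\log T)$ is attainable, and proposed studying this cost for other problems with set actions.

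Their argument uses the fact that updating one estimate changes the best assortment by at most one exchange. This fails already for matchings, where replacing one item can force the replacement of all the others. Charging each assortment change at full price gives a bound quadratic in $N$. We determine the correct exponent.

**Our results.** We give an algorithm that, for every family $\mathcal S$, has regret
$$\mathbb E[\mathrm{Reg}_T]=O\big(\sqrt{NT\log T}\,\log\log T+N^2\log T\big).\tag{1}$$
The first term dominates when $T\ge N^4$. It is within logarithmic factors of the minimax lower bound of Chen and Wang (2018). The algorithm's expected item switching cost is shown below, with every entry to be multiplied by $\log\log T$.

| Feasible assortments | Upper bound | Worst-case lower bound |
|---|---|---|
| Capacity constraint | $O(N)$ | $\Omega(N)$ (Dong et al., 2020) |
| Bipartite matchings | $O((N+K\sqrt N)\log 2K)$ | $\Omega(K\sqrt N)$ for $K\gtrsim\sqrt N$ |
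| Intersection of two real linear matroids | $O((N+K^2)\log 2K)$ | As for matchings |
| **Any TU family** | $O(N^{3/2}\log N)$ | $\Omega(N^{3/2})$ |
| Any family | $O(N^2)$ | $\Omega(N^2)$ |

Our lower bounds hold for large $T$ and use downward-closed families. They apply to all policies with regret $\sqrt T\cdot\mathrm{poly}(N,\log T)$.

The algorithm makes only $O(N\log\log T)$ assortment changes in expectation. Thus the two switching costs can differ by a factor of $\sqrt N$ under TU constraints. On the other hand, placing $N/K\ge K$ products in $K$ display positions needs only $O(N\log 2K\log\log T)$ item switches.

**Technical contributions.** A *tour* of a point $x\in\operatorname{conv}\mathcal S$ is a step function $z:[0,1)\to\mathcal S$ with $\int_0^1z=x$. Its *length* is the sum of the Hamming sizes of its jumps. Let $\tau(\mathcal S)$ be the least number such that every point has a tour of at most that length. Carathéodory's theorem gives $\tau(\mathcal S)\le N^2$. Section 2 shows that $O(\log\log T)$ tours suffice for learning.

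The main work is to bound $\tau$. For matchings and linear matroid intersection, we show that deleting elements can force only $\tilde O((K/s)^2)$ repairs of length $s$. The proof replaces each element by a generic $D\times D$ matrix, with $D$ about $s/\log K$. It then tracks the number of free parameters in a $K\times K$ submatrix of the inverse. Each long repair destroys $D^2$ of these parameters.

For general TU families we use Seymour's decomposition. Synchronizing the tours of two pieces costs a constant factor, and the decomposition can be very deep. We give a synchronization scheme whose total loss is still a constant.

**Related work.** Batched learning and switching budgets are studied by Cesa-Bianchi et al. (2013), Gao et al. (2019), and Simchi-Levi and Xu (2023). Our batch schedule and the time windows in our lower bound come from this literature. The exploration design follows Kiefer and Wolfowitz (1960). Kim et al. (2025) obtain $O(\log\log T)$ rounds of oracle adaptivity for combinatorial semi-bandits. Dong and Tan (2024) charge for individual arms in an adversarial model with a cardinality constraint.

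A tour through matchings is a preemptive open-shop schedule, and our peeling procedure is essentially that of Gonzalez and Sahni (1976). Lemma 6 adapts the expansion argument of Bernstein et al. (2019), who treat vertex arrivals. Dimension counts for networks appear in Postnikov (2006) and Kratsch and Wahlström (2012). Replacing scalars by generic matrices is standard in the study of noncommutative rank (Ivanyos et al., 2017). Our hard instance encodes the traveling salesman problem on a square grid (see Few, 1955).

## 2. Warm-up: Learning with $O(\log\log T)$ tours

We first reduce the learning problem to geometry.

**Theorem 1.** *For every family $\mathcal S$ there is a policy satisfying (1) with $\mathbb E[\Psi_T]=O((\tau(\mathcal S)+N)\log\log T)$.*

**Epochs and tours.** An *epoch* offers one assortment $S$ until a customer buys nothing (Agrawal et al., 2019). The number of purchases of $i\in S$ in an epoch is geometric with mean $v_i$. The length of the epoch is geometric with mean $\lambda(S)$, where $\lambda(x)=1+v\cdot x$. Its expected regret is $\Delta(S)$, where
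$$\Delta(x)=\lambda(x)\big(\theta^\star-R(x,v)\big).$$
The function $\Delta$ is affine. Hence it is nonnegative on $\mathcal P=\operatorname{conv}\mathcal S$, and its average along a tour of $x$ is $\Delta(x)$.

We may assume that every tour has at most $N+1$ steps. Indeed, Carathéodory's theorem lets us discard steps and reweight the others, and this cannot increase the length.

**The algorithm.** Let $\Lambda=5\ln T$. Assume $T\ge N^2\Lambda$, since otherwise a fixed assortment satisfies the theorem. Set
$$T_0=T_1=N^2\Lambda,\qquad T_{j+1}=\sqrt{TT_j}\quad(j\ge1).$$
With $c$ the universal constant in (2) below, put $c_1=c^2/2+c$, $\kappa=3+8c_1$ and $\epsilon_j=2c\kappa\sqrt{N\Lambda/T_j}$.

> **Algorithm 1 (Elimination by Tours).** Initialize $\mathcal Q_0=\mathcal Q_1=\mathcal P$ and $\ell(x)=1+\sum_ix_i$. Run batches $j=0,1,\dots$ until time $T$:
>
> 1. Choose $x^j\in\mathcal Q_j$ maximizing $\sum_i\ln\big(x_i/\ell(x)+\Lambda/T_j\big)$.
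> 2. Follow a tour of $x^j$ of length at most $\tau(\mathcal S)$. Give $\lceil pT_j/\ell(x^j)\rceil$ epochs to a step of duration $p$.
> 3. Let $m_i$ count the epochs of this batch that contain $i$. Let $\hat v_i$ be the mean number of purchases of $i$ in these epochs, clipped to $[0,1]$, with $\hat v_i=0$ if $m_i=0$. Put $\delta_i=\Lambda/(m_i+\Lambda)$.
> 4. If $j=0$, reset $\ell(x)=1+\sum_i(2\hat v_i+2c_1\delta_i)x_i$. Otherwise set
> $$\mathcal Q_{j+1}=\Big\{x\in\mathcal Q_j:R(x,\hat v)\ge\max_{\mathcal Q_j}R(\cdot,\hat v)-2\epsilon_j\Big\}.$$

Each $\mathcal Q_j$ is a polytope. For the analysis, let the algorithm continue past time $T$.

A geometric variable with mean $v_i\le1$ has $k$-th moment $O(v_i2^kk!)$. Bernstein's inequality therefore gives a universal $c\ge2$ such that, for each item and batch,
$$|\hat v_i-v_i|\le c\big(\sqrt{v_i\delta_i}+\delta_i\big)\tag{2}$$
with probability at least $1-2e^{-\Lambda}$. For $m_i\le\Lambda$ the inequality is automatic.

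The probability of any failure in the first $T$ batches is at most $2T^{-3}$, which contributes $O(1)$ to both expectations. Call a batch *regular* if (2) held in all earlier batches. The following lemma is proved in Appendix A.

**Lemma 2.** *In a regular batch $j\ge1$, we have $\lambda\le\ell\le\kappa\lambda$ on $\mathcal P$. If also $j\ge2$, then $\theta^\star-R(x,v)\le4\epsilon_{j-1}$ on $\mathcal Q_j$.*

**Upper bounding the item switching cost.** We have $T_j\ge T/2$ for $j\ge1+\lceil\log\log T\rceil$. Conditional on the past, such a regular batch has expected duration at least $T/(2\kappa)$.

The duration is a sum of independent geometric lengths, so its second moment is at most twice its squared mean. By the Paley–Zygmund inequality, it is at least $T/(4\kappa)$ with probability at least $1/8$. Thus $O(\log\log T)$ regular batches begin before time $T$, in expectation. Each incurs at most $\tau(\mathcal S)+N$ item switches and $N+1$ assortment changes.

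**Upper bounding the expected regret.** Rounding up adds at most $N+1$ epochs to a batch, each with expected regret at most $N+1$. Since $\lambda\le\ell$ holds in batch 0 as well, a regular batch has conditional expected regret at most
$$T_j\big(\theta^\star-R(x^j,v)\big)+(N+1)^2.$$
This is $O(N^2\Lambda)$ for $j\le1$. For $j\ge2$ it is $O(\sqrt{NT\Lambda}+N^2)$ by Lemma 2. Summing over batches proves Theorem 1. ∎

**The capacity constraint.** Let $\pi_i=x_1+\dots+x_i$ and $z_i(t)=\lfloor\pi_i+t\rfloor-\lfloor\pi_{i-1}+t\rfloor$. This is systematic sampling (Madow, 1949). It gives a feasible tour of $x$ in which each coordinate changes at most twice. Hence $\tau\le2N$, and Theorem 1 gives the $O(N\log\log T)$ bound asked for by Dong et al. (2020).

## 3. Achieving short tours for matchings and matroid intersection

**Theorem 3.** *If $\mathcal S$ consists of the matchings of a bipartite graph, then $\tau(\mathcal S)=O((N+K\sqrt N)\log2K)$. If it consists of the common independent sets of two matroids representable over $\mathbb R$, then $\tau(\mathcal S)=O((N+K^2)\log2K)$.*

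We deduce this from a bound on repairs. A *pair* is a family $\mathcal M=(a_f,b_f)_{f\in E}$ of pairs of vectors in $\mathbb R^n$. A *common base* is an $n$-element set $M\subseteq E$ such that $(a_f)_{f\in M}$ and $(b_f)_{f\in M}$ are both bases. Bipartite perfect matchings are the case where all the vectors are unit vectors.

We allow two operations. A *deletion* removes one element. A *split* replaces one of the two matroids, say $\mathsf M$, by $\mathsf M|F\oplus\mathsf M/F$ for some $F\subseteq E$. The *repair length* of a deletion is
$$\max_M\min_{M'}|M\setminus M'|,$$
where $M$ and $M'$ range over the common bases before and after the deletion.

**Theorem 4.** *Consider any sequence of deletions and splits that always leaves a common base. For each integer $D\ge2$, at most $n^2/D^2$ deletions have repair length greater than $2\lceil D\ln n\rceil+2$. Consequently, $m$ deletions have total repair length $O((m+n\sqrt m)\log2n)$.*

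**The potential.** Fix $D$, and define the linear space
$$\mathcal A(\mathcal M)=\Big\{\sum_{f\in E}(a_fb_f^\top)\otimes X_f:\ X_f\in\mathbb R^{D\times D}\Big\}.$$
Rows and columns are indexed by $[n]\times[D]$. Since a common base exists, a generic member of this space is invertible.

For invertible $A$, let $Z(A)$ be the submatrix of $A^{-1}$ with rows and columns in $[n]\times\{1\}$. Let $\Phi(\mathcal M)$ be the maximum rank of the derivative of the map $Z$ on $\mathcal A(\mathcal M)$. Then $0\le\Phi\le n^2$.

**Lemma 5.** *The potential is unchanged by an invertible linear map applied to all the $a_f$, or to all the $b_f$. Deletions and suitably represented splits do not increase it.*

*Proof.* A change of basis multiplies $Z$ by a fixed invertible matrix. A deletion restricts $Z$ to a subspace.

For a split of the first matroid, write $a_f=a'_f+a''_f$. Here $a'_f$ lies in the span of $(a_f)_{f\in F}$, and $a_f''$ lies in a fixed complement. Replace $a_f$ by $\varepsilon a'_f+a''_f$ for each $f\notin F$. For $\varepsilon\ne0$, this is a change of basis followed by a rescaling of vectors, so $\Phi$ is unchanged. At $\varepsilon=0$ it represents the split. Rank cannot increase in a limit. The second matroid is symmetric. ∎

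**The effect of a long repair.** Put $h=\lceil D\ln n\rceil+1$. Suppose deleting $e$ has repair length greater than $2h$, as witnessed by a common base $M\ni e$. By Lemma 5 we may index the coordinates by $M$ and assume that $a_i=b_i=u_i$, the $i$-th unit vector, for $i\in M$.

For $I,J\subseteq M$, let $\mu_{I,J}(\mathcal M)$ be the maximum rank of a member of $\mathcal A(\mathcal M)$ after removing the rows $I\times\{1\}$ and the columns $J\times\{1\}$.

**Lemma 6.** *There are $I,J\subseteq M$ with $\mu_{I,J}(\mathcal M-e)\le\mu_{I,J}(\mathcal M)-D$.*

*Proof.* Draw an arc $i\to k$ on $M$ if some $f\ne e$ has $a_f(i)\ne0$ and $b_f(k)\ne0$.

Consider a shortest closed walk $e=i_0\to\dots\to i_d=e$, with witnesses $f_1,\dots,f_d$. Since it has no shortcut, $a_{f_k}(i_l)=0$ for $l<k-1$, and $b_{f_k}(i_l)=0$ for $l>k$. Both families of witnesses are therefore triangular, with nonzero diagonal, on the coordinates of the walk. Exchanging the nodes of the walk for the witnesses gives a common base avoiding $e$. Hence $d>2h$.

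Let $V_j$ be the set of nodes reachable from $e$ by a nonempty walk of at most $j$ arcs, so that $V_0=\emptyset$. Let $J=V_h$. Let $I$ be the set of nodes that reach $e$ by a nonempty walk of at most $h$ arcs. Then $I$, $J$ and $\{e\}$ are pairwise disjoint.

A *cover* is a pair of subspaces $(\mathcal X,\mathcal Y)$ such that every $f$ has $a_f\in\mathcal X$ or $b_f\in\mathcal Y$. Its *cost* is
$$D\dim\mathcal X-\dim(\mathcal X\cap\mathbb R^I)+D\dim\mathcal Y-\dim(\mathcal Y\cap\mathbb R^J).$$

We claim that $\mu_{I,J}$ is the minimum cost of a cover. We use the linear form of the matroid intersection theorem (Lovász, 1989): the maximum rank in the span of matrices $p_kq_k^\top$ equals the minimum total dimension of two subspaces such that, for each $k$, the first contains $p_k$ or the second contains $q_k$. Each $f$ contributes $D^2$ generators, formed from $D$ left factors and $D$ right factors. They are all covered exactly when all the left factors or all the right factors are covered. The optimal subspaces can thus be taken to be the images of $\mathcal X\otimes\mathbb R^D$ and $\mathcal Y\otimes\mathbb R^D$ after the coordinates are removed. Their total dimension is the stated cost.

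Take a minimum cover of $\mathcal M$. It covers $e$, so by symmetry assume $u_e\in\mathcal X$. Define
$$\mathcal X_j=\{\xi\in\mathcal X:\xi\text{ vanishes on }V_j\cup\{e\}\},\qquad \mathcal Y_j=\mathcal Y+\mathbb R^{V_j},$$
and let $s_j=\dim\mathcal Y_j-\dim\mathcal Y$.

For $0\le j<h$, the pair $(\mathcal X_j,\mathcal Y_{j+1})$ covers $\mathcal M-e$. Indeed, if $f\ne e$ and $a_f$ does not vanish on $V_j\cup\{e\}$, then $b_f$ is supported on $V_{j+1}$. We compare its cost with that of the original cover.

- Since $V_{j+1}\subseteq J$, enlarging $\mathcal Y$ adds exactly $(D-1)s_{j+1}$.
- At least $s_j$ of the vectors $u_i$ with $i\in V_j$ lie outside $\mathcal Y$, and hence inside $\mathcal X$. So does $u_e$. Thus $\dim\mathcal X-\dim\mathcal X_j\ge s_j+1$. The intersection with $\mathbb R^I$ is unchanged, so shrinking $\mathcal X$ saves at least $D(s_j+1)$.

It suffices to find $j<h$ with $(D-1)s_{j+1}\le Ds_j$. If there were none, then $s_1\ge1$ and
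$$s_h\ge\Big(\frac D{D-1}\Big)^{h-1}\ge \exp\Big(\frac{h-1}{D}\Big)\ge n.$$
This contradicts $s_h\le|V_h|\le n-1$. ∎

The next lemma turns a loss of $D$ in rank into a loss of $D^2$ in the potential.

**Lemma 7.** *We have $\Phi(\mathcal M-e)\le\Phi(\mathcal M)-D^2$.*

*Proof.* Take $I,J$ from Lemma 6. Let $Y(A)$ be the submatrix of $Z(A)$ with rows $J$ and columns $I$. Let $A^\circ$ be $A$ without the rows $I\times\{1\}$ and the columns $J\times\{1\}$. Multiplication by $A$ identifies $\ker A^\circ$ with $\ker Y(A)$, after padding vectors with zeros. Hence
$$\operatorname{rank}Y(A)=\operatorname{rank}A^\circ+|I|+|J|-nD.$$
So if $\varrho$ is the maximum rank of $Y$ on $\mathcal A'=\mathcal A(\mathcal M-e)$, its maximum rank on $\mathcal A(\mathcal M)$ is at least $\varrho+D$.

Put $\Pi=u_e\otimes\mathrm{Id}_D$, so that $e$ contributes the matrices $\Pi X\Pi^\top$. Choose an invertible $A\in\mathcal A'$ such that:

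- the derivative of $Z|_{\mathcal A'}$ at $A$ has rank $\Phi(\mathcal M-e)$;
- $Y=Y(A)$ has rank $\varrho$;
- some invertible $A_1=A+\Pi X_1\Pi^\top$ has $\operatorname{rank}Y(A_1)\ge\varrho+D$.

Each condition holds on a nonempty Zariski-open subset of $\mathcal A'$, so this is possible.

Let $P$ consist of the rows $J\times\{1\}$ of $A^{-1}\Pi$. Let $Q$ consist of the columns $I\times\{1\}$ of $\Pi^\top A^{-1}$. The identity
$$A_1^{-1}=A^{-1}-A^{-1}\Pi X_1\Pi^\top A_1^{-1}$$
puts the columns of $Y(A_1)$ in the column span of $[\,Y\ P\,]$. Thus the $D$ columns of $P$ are independent modulo those of $Y$. There is therefore a matrix $\alpha$ with $\alpha Y=0$ and $\alpha P=\mathrm{Id}_D$. The transposed argument gives $\beta$ with $Y\beta=0$ and $Q\beta=\mathrm{Id}_D$.

Apply the linear map $\psi(\dot Z)=\alpha\,\dot Z[J,I]\,\beta$ to the directional derivatives of $Z$ at $A$.

In the direction $\Pi X\Pi^\top$, the derivative of $Y$ is $-PXQ$, and $\psi$ gives $-X$. These values fill a space of dimension $D^2$.

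In a direction $B\in\mathcal A'$, the matrix $Y(A+\varepsilon B)$ has constant rank $\varrho$ for small $\varepsilon$. So $\beta$ extends smoothly to $\beta(\varepsilon)$ with $Y(A+\varepsilon B)\beta(\varepsilon)=0$. Differentiating and multiplying by $\alpha$ shows that $\psi$ gives zero.

On the image of the derivative of $Z$, the map $\psi$ thus has rank $D^2$ and a kernel of dimension at least $\Phi(\mathcal M-e)$. ∎

*Proof of Theorem 4.* The first claim follows from Lemmas 5 and 7 and $0\le\Phi\le n^2$. Taking $D=\lfloor n/\sqrt i\rfloor+2$ shows that the $i$-th largest repair length is $O((1+n/\sqrt i)\log2n)$. Sum over $i\le m$. ∎

**From repairs to tours.**

**Lemma 8.** *A fractional perfect matching in a bipartite multigraph with $n$ vertices per side and $m$ edges has a tour through perfect matchings of length $O((m+n\sqrt m)\log2n)$. For the common bases of a pair with $m$ elements, the same bound holds with an additional $O(n^2)$.*

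*Proof.* By Edmonds' theorem, the convex hull of the common bases is the intersection of the two base polytopes (see Schrijver, 2003). Maintain a residual point $x$ in this intersection and a common base $z$.

If $x=z$, give $z$ all the remaining time and stop. Otherwise move $x$ directly away from $z$ as far as the polytope permits, and give $z$ the corresponding share of the remaining time. This share may be zero. Some defining inequality is now tight at $x$ but not at $z$.

If some $x_e=0$, delete $e$ and move $z$ to a nearest common base. Otherwise, one of the matroids has a set $F$ with $x(F)=\operatorname{rk}(F)>|z\cap F|$. Split along $F$, and move $z$ to any common base of the new pair. In both cases $x$ remains feasible, and we repeat.

For perfect matchings, nonnegativity constraints are the only inequalities needed, so no split occurs. In general, a split creates no loops because $x>0$. It makes $F$ a new separator, so it increases the number of positive-rank components of one matroid. Our deletions preserve rank and cannot decrease this number. There are thus at most $2n$ splits, each costing at most $2n$. Theorem 4 bounds the cost of the deletions. ∎

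*Proof of Theorem 3.* Given a fractional matching, merge two vertices on the same side whenever their total load is at most 1. This leaves $O(K)$ vertices, and every matching of the merged multigraph is a matching of the original graph. Add a mirror copy, and join each vertex to its image by an edge carrying its unused capacity. Apply Lemma 8 with $n=O(K)$ and $m=O(N)$, and keep only the original edges.

For two matroids, map each representation generically to $\mathbb R^K$ and add $K$ generic elements. The common independent sets are exactly the restrictions of the resulting common bases. Lift the point to a convex combination of common bases, apply Lemma 8, and use $K\sqrt N\le N+K^2$. ∎

**The lower bound.** The factor $K\sqrt N$ is unavoidable for any learning algorithm. The following theorem is proved in Appendix C.

**Theorem 9.** *Fix $C\ge1$. Suppose $T$ exceeds a constant depending on $C$, and $\log T\ge\log^2N$. For each family below, every policy with expected regret at most $(N\log T)^C\sqrt T$ on all instances incurs the stated cost on some instance.*

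1. *For integers $1\le g\le h$ with $h\ge2$, there is a bipartite graph with $N=h^2+4gh$ edges and $K=2gh+1$ whose matchings require $\mathbb E[\Psi_T]=\Omega(K\sqrt N\log\log T)$. For $g=h$, this is $\Omega(N^{3/2}\log\log T)$.*
2. *For infinitely many $N$, some downward-closed family requires $\mathbb E[\Psi_T]=\Omega(N^2\log\log T)$.*

## 4. Optimizing item switches under all totally unimodular constraints

Bipartite matchings form a TU family. Our main theorem says that no TU family is substantially worse.

**Theorem 10.** *Every TU family on $N\ge2$ items satisfies $\tau(\mathcal S)=O(N^{3/2}\log N)$. Hence there is a policy with regret (1) and*
$$\mathbb E[\Psi_T]=O\big(N^{3/2}\log N\,\log\log T\big).$$

We prove a weighted statement, which is better suited to induction.

A *unimodular system* $\mathcal U$ is a finite set of nonzero vectors, taken up to sign, all of whose bases generate the same lattice. Let $x$ be a linear functional on its span. A *rounding* of $x$ is a linear functional $z$ with
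$$z(a)\in\{\lfloor x(a)\rfloor,\lceil x(a)\rceil\}\quad\text{for all }a\in\mathcal U.$$
In this section, tours of $x$ pass through roundings. Given weights $w_a\ge0$ with total $W$, the length of a tour is the sum over $a$ of $w_a$ times the number of changes of $z(a)$. Put $\phi(p)=\sqrt p\,\log2p$.

**The basic systems.** A system is *basic* if its matroid is graphic, cographic, or the rank-five matroid $R_{10}$.

**Lemma 11.** *In a basic system of rank $p$, every $x$ has a tour of length at most $C_0W\phi(p)$, for a universal constant $C_0$.*

*Proof.* In a graphic system, the vectors are the arcs of a digraph, and the values of $x$ are potential differences $\pi_k-\pi_l$. Replace each potential by $\lfloor\pi_k+t\rfloor$ for $t\in[0,1)$. This gives a tour of length at most $2W$.

For $R_{10}$, the polytope defined by the floor and ceiling bounds is integral by unimodularity. Its dimension is at most 5, so Carathéodory's theorem gives length at most $5W$.

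In a cographic system, the vectors are the arcs of a digraph, and the functionals are its circulations. Since the vectors are nonzero and pairwise nonparallel, the graph has no cut of one or two edges. Each component with more than one vertex thus has minimum degree at least three. It follows that there are $m\le3p$ arcs. Rescale the weights so that $W=m$.

Let $y_e$ be the fractional part of the flow $x_e$ on arc $e$. Build a bipartite graph with one left vertex for each arc. Join it to the tail of the arc with value $y_e$, and to the head with value $1-y_e$. By conservation, each right vertex has an integral total load. Replace it by that many copies and fill the copies in order, dividing each edge into at most two. We obtain a fractional perfect matching with at most $4m$ edges.

For a perfect matching in its support, put $z_e=\lfloor x_e\rfloor+1$ if $e$ uses a tail edge, and $z_e=\lfloor x_e\rfloor$ otherwise. The right-hand loads are preserved, so $z$ is a circulation and a rounding of $x$.

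Finally, replace each edge at the left vertex $e$ by a path of $2\lceil w_e\rceil+1$ edges. If the edge had value $\xi$, give the path the values $\xi,1-\xi,\dots,\xi$. The graph still has size $O(m)$, and a change of $z_e$ now changes at least $w_e$ edges of these paths. Lemma 8 gives length $O(m^{3/2}\log2m)=O(W\phi(p))$. ∎

**The decomposition.** A *connector* is the empty set, a single vector, or a triple $\{a,a',a+a'\}$ with $a,a'$ independent. A *tree of pieces* has a basic system at each node. Each edge carries a connector contained in the systems at both ends. Functionals on the pieces are *consistent* if they agree on each connector.

Appendix B derives the following form of Seymour's theorem.

**Lemma 12.** *For every unimodular system $\mathcal U$ of rank $p$, there is a tree of pieces in its span whose union contains $\mathcal U$ and whose ranks sum to at most $3p$. Consistent functionals on these pieces are the restrictions of a single linear functional.*

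**Synchronizing tours.** Call the roundings of $x$ on a connector its *states*. There are at most three states, and they are affinely independent. For a triple, they correspond to corners of a unit square, and the bounds on $z(a+a')$ exclude at least one corner. Consequently, *all tours of $x$ spend the same time in each state*.

This lets us rearrange a tour to follow any prescribed state schedule with these durations. For each state, concatenate the portions of the tour spent in that state, in their original order. Play the concatenation whenever the schedule calls for that state.

Suppose the schedule has $k$ jumps, and some function of the rounding changed $n$ times in the original tour. It changes at most $n$ times within each concatenation. In the rearranged tour it therefore changes at most
$$3n+k\tag{3}$$
times.

**Lemma 13.** *Consider a tree of pieces whose ranks sum to $\sigma$, with weights of total $W$ on the vectors of its pieces. Every $x$ has a tour through consistent roundings of length at most $C_1W\phi(\sigma)$, for a universal constant $C_1$.*

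*Proof.* We use induction on the number of nodes.

*Choosing a separator.* Root the tree. Repeatedly select a lowest node whose remaining subtree has total rank greater than $\sigma/400$, and remove that subtree. Fewer than 400 nodes are selected. Add their pairwise lowest common ancestors to obtain a nonempty set $X$ of at most 800 nodes.

Each component left by deleting $X$ has total rank at most $\sigma/400$ and at most two neighbors in $X$. Contract each such component to one node, and root the resulting tree at a node of $X$. Each contracted node has at most one child, and at most 800 contracted nodes have a child.

*Choosing local tours.* Let $W_b$ be the weight at node $b$, and let $\overline W_b$ be the weight of its whole subtree. We choose a separate tour at each node $b$. Write $L_b$ for its length under the given weights, and $n_{bc}$ for the number of state changes of the connector to a child $c$. Put
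$$\Gamma_b=L_b+\sum_c\overline W_c\,n_{bc}.$$

For $b\in X$, add weight $\overline W_c$ to each vector of the connector to each child $c$. The total weight on the piece is then at most $3W$. Lemma 11 gives a tour with $\Gamma_b\le3C_0W\phi(\sigma)$.

For a contracted node, induction gives a tour of length at most $C_1W_b\phi(\sigma)/20$. If the node has a child, rearrange this tour so that the connector to the child changes state at most twice. By (3), $L_b\le\frac3{20}C_1W_b\phi(\sigma)+2W_b$.

Summing over all nodes,
$$\sum_b\Gamma_b\le\Big(2400\,C_0+\tfrac3{20}C_1+1602\Big)W\phi(\sigma).\tag{4}$$

*Combining the tours.* Work down from the root. Rearrange each node's tour to follow the state schedule that its parent's final tour induces on their connector. The resulting roundings are consistent at all times.

Let $k_b$ be the number of jumps in the schedule imposed on $b$, with $k_b=0$ at the root. By (3), node $b$ has final length at most $3L_b+W_bk_b$, and each child satisfies $k_c\le3n_{bc}+k_b$. The inherited jumps therefore add up along a path, without being multiplied. The total length is at most
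$$\sum_b(3L_b+W_bk_b)\le3\sum_b\Gamma_b.$$
Since $9/20<1$, inequality (4) closes the induction for a large enough $C_1$. ∎

*Proof of Theorem 10.* Let $\mathcal U$ consist of the unit vectors of $\mathbb R^N$ and the nonzero rows of $H$. This is a unimodular system of rank $N$. Regard $x\in\operatorname{conv}\mathcal S$ as a functional, and take the tree from Lemma 12. Give each unit vector weight 1 in one piece containing it, and give everything else weight 0.

Lemma 13 gives a tour of length at most $C_1N\phi(3N)$. By Lemma 12, each of its steps is a single rounding $z$ of $x$ on $\mathcal U$. Such a $z$ lies in $\{0,1\}^N$ and satisfies $Hz\le\lceil Hx\rceil\le b$, so $z\in\mathcal S$. The weighted length is exactly the Hamming length. The switching bound now follows from Theorem 1. ∎

## 5. Conclusion

Under totally unimodular constraints, the worst-case item switching cost of almost optimal learning is $N^{3/2}\log\log T$, up to a factor of $\log N$. We do not know whether this last factor, which enters through Lemma 6, is necessary.

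For linear matroid intersection, our bounds do not match when $K\gg\sqrt N$, because Lemma 8 pays the full price for each split. Matchings in general graphs also remain open. Finally, we have not addressed the running time of the algorithm.

# Appendix

## A. Proof of Lemma 2

Fix a batch $j$, and put $\eta=\Lambda/T_j$. The set $\{x/\ell(x):x\in\mathcal Q_j\}$ is convex, being a perspective image of a polytope. First-order optimality of $y^j=x^j/\ell(x^j)$ gives
$$\sum_i\frac{y_i+\eta}{y_i^j+\eta}\le N$$
for every $y$ in this set. Since $m_i\ge T_jy_i^j$, we have $\delta_i\le\eta/(y_i^j+\eta)$. Therefore
$$\sum_ix_i\delta_i\le\ell(x)N\eta\qquad\text{for all }x\in\mathcal Q_j.\tag{5}$$

In batch 0, the right side of (5) is at most $(N+1)/N\le2$. Inequality (2) implies $|\hat v_i-v_i|\le v_i/2+c_1\delta_i$, so
$$v_i\le2\hat v_i+2c_1\delta_i\le3v_i+4c_1\delta_i.$$
The new $\ell$ thus satisfies $\lambda(x)\le\ell(x)\le1+3v\cdot x+8c_1\le\kappa\lambda(x)$ on $\mathcal P$.

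Now let $j\ge1$, and suppose (2) holds in batches $0,\dots,j$. Direct calculation gives
$$\lambda(x)\big(R(x,v)-R(x,\hat v)\big)=\sum_i(v_i-\hat v_i)\,x_i\,\big(r_i-R(x,\hat v)\big).$$
The last factor has absolute value at most 1. For $x\in\mathcal Q_j$, inequalities (2) and (5) and Cauchy–Schwarz yield
$$|R(x,v)-R(x,\hat v)|\le c\big(\sqrt{\kappa N\eta}+\kappa N\eta\big)\le\epsilon_j,$$
where we used $N\eta\le1$.

The point $S^\star$ maximizes $R(\cdot,v)$ on $\mathcal P$, so by induction it is never eliminated. Every point of $\mathcal Q_{j+1}$ then has revenue at least $\theta^\star-4\epsilon_j$. ∎

## B. Proof of Lemma 12

We use Seymour's (1980) theorem in vector form; see also Danilov and Grishukhin (1999).

**Fact 14.** *If a unimodular system $\mathcal U$ is not basic, there are unimodular systems $\mathcal U_1,\mathcal U_2$ of smaller rank in its span with $\mathcal U\subseteq\mathcal U_1\cup\mathcal U_2$. Moreover, the intersection of their spans is spanned by a connector $\mathcal C\subseteq\mathcal U_1\cap\mathcal U_2$.*

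To translate from the matroid statement, recall that a nonbasic regular matroid is a 1-, 2- or 3-sum of two regular matroids. Both have smaller rank here, because the matroid of $\mathcal U$ is simple. Gluing their unimodular representations along the shared element or triangle, and then removing the shared elements, gives a unimodular representation of the sum (Brylawski, 1975). Such a representation is unique up to signs and a linear isomorphism (see Truemper, 1998), so it can be identified with $\mathcal U$.

We prove Lemma 12 by induction on $p$, with two strengthenings:

- every connector contained in $\mathcal U$ lies in a single piece;
- the ranks of the pieces sum to at most $\gamma(p)=\max\{p,3p-6\}$.

A basic system needs only one node. Otherwise $p\ge4$, since regular matroids of rank at most 3 are graphic. Take the trees for $\mathcal U_1$ and $\mathcal U_2$. Each has a piece containing $\mathcal C$, and we join these two pieces by an edge.

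Consistent functionals glue on each side by induction. The two results agree on the intersection of the spans, so they glue to each other.

A unimodular system containing $\mathcal C$ has no other vector in the span of $\mathcal C$. For a triple, this is because a vector $sa+ta'$ of the system must have $s,t,s-t\in\{0,\pm1\}$. Now take any triple connector in $\mathcal U$. Two of its members lie on one side, say in $\mathcal U_1$. If the third lies in $\mathcal U_2$, then it lies in both spans, and hence in $\mathcal C\subseteq\mathcal U_1$. So the triple lies in $\mathcal U_1$, and by induction in one piece. Smaller connectors are immediate.

Finally, the ranks of $\mathcal U_1$ and $\mathcal U_2$ satisfy $p_1+p_2\le p+2$ and $p_1,p_2<p$. If both are at least 3, then $\gamma(p_1)+\gamma(p_2)\le3p-6$. Otherwise this sum is at most $2+\gamma(p-1)\le\gamma(p)$. ∎

## C. Lower bound proofs

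We first prove a general lemma, and then apply it to two families.

**Lemma 15.** *Let $S^1,\dots,S^q$, with $q\ge4$, be all the members of $\mathcal S$ of maximum size. Suppose they have pairwise Hamming distance at least $d$, and each $S^a$ has an item $i_a$ belonging to no other $S^b$. Suppose a policy has expected regret at most $\rho\sqrt T$ on all instances, where $\rho\ge1$, and put $B=512N^2\rho$. Then on some instance*
$$\mathbb E[\Psi_T]\ge\frac{qd}4\Big(\log\frac{\log T}{\log B}-3\Big).$$

*Proof.* Set all rewards to 1. An assortment of total preference $V$ then earns $V/(1+V)$. A shortfall of $\varepsilon$ in total preference therefore costs at least $\varepsilon/(4N^2)$ per step.

Let $\Pr_0$ refer to the instance with all $v_i=1/2$. Call a step *deficient* if its assortment is not of maximum size. Under $\Pr_0$, the expected number of deficient steps is at most $8N^2\rho\sqrt T$.

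Define $t_j=(B^2T)^{1-2^{-j}}$, so that $t_1=B\sqrt T$ and $t_{j+1}=B\sqrt{Tt_j}$. Fix $j\ge1$ with $t_{j+1}\le T$. Since $t_{j+1}\ge Bt_j$, the window $(t_j,t_{j+1}]$ contains at least $t_{j+1}/2$ steps.

Fix $a$. Let $\mathcal E$ be the event that $S^a$ is not offered in the window and at most $t_j$ deficient steps occur by time $t_{j+1}$. Let $\Pr_a$ refer to the instance in which $v_{i_a}$ is raised by $\varepsilon=1/(8\sqrt{t_j})$.

Under $\Pr_a$, every assortment other than $S^a$ falls short by at least $\varepsilon$. On $\mathcal E$, the regret is at least
$$\frac{t_{j+1}}2\cdot\frac{\varepsilon}{4N^2}=8\rho\sqrt T.$$
Hence $\Pr_a[\mathcal E]\le1/8$.

Only steps offering $i_a$ distinguish the two instances. If $p\le1/3$ is its purchase probability under $\Pr_0$, such a step has KL divergence
$$\ln(1+2\varepsilon p)-p\ln(1+2\varepsilon)\le2p\varepsilon^2\le\varepsilon^2.$$
On $\mathcal E$, item $i_a$ is offered at most $2t_j$ times by time $t_{j+1}$. Stop the experiment at that time, or just before an observation that would exceed this count. The stopped history determines $\mathcal E$ and has divergence at most $2t_j\varepsilon^2$. Pinsker's inequality gives $\Pr_0[\mathcal E]\le1/8+1/8$.

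By Markov's inequality, more than $t_j$ deficient steps occur with $\Pr_0$-probability at most $1/4$. Thus $S^a$ is offered in the window with probability at least $1/2$.

Under $\Pr_0$, the window therefore contains at least $q/2$ distinct sets $S^a$ in expectation. It incurs at least $d(q/2-1)\ge qd/4$ expected item switches. The windows are disjoint, and $t_{j+1}\le T$ whenever $j\le\log(\log T/\log B)-2$. Summing over these $j$ proves the lemma. ∎

*Proof of Theorem 9.* Take $\rho=(N\log T)^C$. The assumptions give $\log B=O_C(\sqrt{\log T})$, so Lemma 15 gives $\Omega(qd\log\log T)$.

For part 1, take two disjoint paths $y_0,\dots,y_{2gh}$ and $y'_0,\dots,y'_{2gh}$. Add the cross edges $y_{2ga}y'_{2gb}$ for $a,b\in[h]$. This graph is bipartite and has $h^2+4gh$ edges.

In a perfect matching, the odd-indexed vertices are matched within their paths. This leaves exactly one even-indexed vertex on each path, and these two must be joined by a cross edge. Conversely, each cross edge extends to exactly one perfect matching. There are therefore $q=h^2$ perfect matchings, each with its own cross edge.

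Moving an endpoint of the cross edge flips all path edges between its old and new positions. So we may take $d=2g$, and $qd=2gh^2=\Theta(K\sqrt N)$.

For part 2, let $k\ge3$. The items are the points of $\mathbb F_2^k$, together with one item $i_a$ for each nonzero $a\in\mathbb F_2^k$. Let $\mathcal S$ be the downward closure of the sets
$$S^a=\{i_a\}\cup\{y:a\cdot y=1\}.$$
These sets have equal size. Here $N=2^{k+1}-1$ and $q=2^k-1$, and we may take $d=2^{k-1}$. Hence $qd=\Omega(N^2)$. ∎
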